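\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{Lower Bounds and Dyadic Extrapolation for Lipschitz Non-Convex Minimization Under Unbounded Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Blum--Gladyshev (BG-0) condition bounds the variance of a stochastic gradient at $x$ by $B_v^2\|x-x_0\|^2+b_v^2$. Under this condition, Fazla, Kaya, Upadhyay and Hashemi showed that order $\epsilon^{-6}$ queries are necessary to find an $\epsilon$-stationary point of a smooth function, and sufficient for a Lipschitz weakly convex one. Their hard instance, like the classical ones, has gradients of order $\sqrt{L\Delta}$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. This leaves open how much can be gained from a smaller Lipschitz constant $G$. We show that, once $G/\epsilon$ and $L\Delta/\epsilon^2$ exceed a numerical constant, the minimax complexity is
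\[
\Bigl(1+\frac{b_v^2}{\epsilon^2}+\frac{B_v^2\Delta^2}{\epsilon^4}\Bigr)\,\frac{L\Delta}{\epsilon^2}\,
\exp\Bigl(-\Theta\Bigl(\frac{\epsilon}{G}\sqrt{\log\frac{L\Delta}{\epsilon^2}}\Bigr)\Bigr)
\]
up to constant factors. The known rate is therefore optimal in all parameters if and only if $G\gtrsim\epsilon\sqrt{\log(L\Delta/\epsilon^2)}$. Below this threshold it can be improved by an unbounded factor, but never by a power of $L\Delta/\epsilon^2$. The result includes bounded variance and exact gradients as special cases, and it extends to weakly convex functions and to Goldstein stationarity. The lower bound uses a new zero-chain built from the entropy of tail norms. The upper bound extrapolates the optimizer's own path at many scales.
\end{abstract}

\section{Introduction}
We study the search for an approximately stationary point of
\begin{equation}
\min_{x\in\R^p}f(x),\qquad f(x_0)-\inf f\le\Delta,
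\end{equation}
where $f$ is non-convex and only noisy gradients are available. The noise may grow as the algorithm leaves its starting point, in the following classical sense \cite{blum,gladyshev,amw}.

\begin{assumption}[BG-0 Oracle]\label{as:oracle}
Each query $x$ is answered, using fresh randomness, by a vector $g$ such that $\E[g]\in\partial f(x)$ and
\[
\E\|g-\E[g]\|^2\le B_v^2\|x-x_0\|^2+b_v^2 .
\]
\end{assumption}

For an $L$-smooth, $G$-Lipschitz objective and accuracy $\epsilon$, the problem has three dimensionless parameters:
\begin{equation}\label{eq:params}
T=\frac{L\Delta}{\epsilon^2},\qquad \kappa=\frac G\epsilon,\qquad \nu=1+\frac{b_v^2}{\epsilon^2}+\frac{B_v^2\Delta^2}{\epsilon^4}.
\end{equation}
Gradient descent takes order $T$ steps, and $\nu$ is the cost of an $\epsilon$-accurate gradient at distance $\Delta/\epsilon$ from $x_0$. With no restriction on $G$, the complexity is of order $\nu T$ \cite{carmon,arjevani,fazla}. Its leading term $B_v^2L\Delta^3\epsilon^{-6}$ is due to Fazla et al.\ \cite{fazla}. They also show that their algorithm PASTA attains the rate $\epsilon^{-6}$ on $G$-Lipschitz weakly convex functions, and they appeal to the smooth lower bound for its optimality.

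That comparison settles the exponent of $\epsilon$, but not the dependence on the other parameters. The hard instance is a chain of order $T$ orthogonal links, and its gradient reaches order $\epsilon\sqrt T$. To make it $G$-Lipschitz one must shorten it to $\kappa^2$ links, which yields at best $\Omega(\nu\min\{T,\kappa^2\})$. For fixed $\kappa$ and $\nu$ this does not grow with $T$ at all.

The obstacle is not peculiar to that instance. Wherever $\epsilon\le\|\nabla f\|\le G$, the endpoints of a gradient-flow arc are separated by at least $1/\kappa$ times its length. Such an arc cannot keep turning at every scale, so an algorithm might predict it and skip ahead. We determine how much such prediction is worth.

\subsection{Contributions}
A descent path has about $\log T$ dyadic scales. If it bends equally at all of them, it can afford an angle of about $1/\sqrt{\log T}$ at each. A jump along the extrapolated path then forfeits a fraction $\kappa/\sqrt{\log T}$ of the decrease. This suggests that jumps can be nested about $\sqrt{\log T}/\kappa$ times, with each nesting saving a constant factor. We prove that this count is correct in both directions.

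\begin{itemize}[leftmargin=*]
\item \textbf{A Lower Bound with Small Gradients:} Every randomized algorithm needs $\Omega(\nu Te^{-C\sqrt{\log T}/\kappa})$ queries (Theorem~\ref{thm:lower}). The full bound $\Omega(\nu T)$ thus holds as soon as $\kappa^2\gtrsim\log T$, whereas the earlier constructions need $\kappa^2\gtrsim T$.
\item \textbf{A Matching Algorithm:} A multiscale extrapolation scheme uses $\mathcal O(\nu Te^{-c\sqrt{\log T}/\kappa})$ queries (Theorem~\ref{thm:upper}). When $\kappa^2=o(\log T)$, this improves on the standard guarantees for gradient descent, SGD and PASTA.
\item \textbf{Non-Smooth Objectives:} The same factor appears for weakly convex functions (Theorem~\ref{thm:weak}) and for $(\delta,\epsilon)$-Goldstein stationarity (Theorem~\ref{thm:gold}). In the latter problem, the complexity as $\delta\to0$ is $\delta^{-1}\exp(-\Theta(\sqrt{\log(1/\delta)}))$.
\end{itemize}

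\noindent\textbf{Notation:} Norms are Euclidean. The letters $c,C$ and the symbols $\mathcal O,\Omega,\gtrsim$ refer to positive numerical constants. Inequalities, minima and positive parts of vectors are taken coordinatewise. The vector $z_{>j}$ is $z$ with its first $j$ coordinates set to zero, and $z_{\le j}=z-z_{>j}$.

\section{Related Work}
\noindent\textbf{Distance-dependent variance.} Alacaoglu et al.\ \cite{amw} compare BG-0 with other variance assumptions. Since \cite{fazla}, the rate $\epsilon^{-6}$ has been attained by normalized momentum \cite{upadhyay}. Wu \cite{wu} proved that single-sample SGD attains $\mathcal O(\nu T)$ with explicit dependence on all parameters. This is the benchmark for our upper bound.

\noindent\textbf{Oracle lower bounds.} We use the randomly rotated zero-chains of \cite{carmon}, the Bernoulli masking of \cite{arjevani}, and the travel coordinate of \cite{fazla}. The new ingredient is the chain itself. Other recent lower bounds treat Polyak--\L ojasiewicz conditions \cite{masiha} and $(L_0,L_1)$-smoothness \cite{liang}. The latter work also uses a building block with bounded gradient, for a different function class.

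\noindent\textbf{Lipschitz non-convex minimization.} The Moreau envelope is the usual measure of progress for weakly convex functions \cite{dd}, and computing its gradient by an inner stochastic loop follows \cite{dg}. For Goldstein stationarity \cite{zhang}, Cutkosky et al.\ \cite{cmo} obtain $\mathcal O(\Delta G^2\delta^{-1}\epsilon^{-3})$ stochastic queries. Their matching lower bound is derived from \cite{arjevani} and requires $G^2\gtrsim\epsilon\Delta/\delta$, which excludes the limit $\delta\to0$.

\noindent\textbf{Metric geometry and extrapolation.} The principle that a Lipschitz curve is nearly straight at most scales is classical \cite{jones}. The threshold $\sqrt{\log T}$ is analogous to Bourgain's distortion bound for binary trees \cite{bourgain}, and the energy argument in Lemma~\ref{lem:amp} is in the spirit of Markov convexity \cite{lnp}. Repeating the last displacement is the pattern move of Hooke and Jeeves \cite{hj}. Our hard function uses isotonic regression \cite{bb} and a variant of Lasry--Lions regularization \cite{ll}.

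\section{Lipschitz Lower Bounds with BG-0 Oracle}\label{sec:lower}
We first fix the function class and the notion of complexity.

\begin{assumption}[Smooth Lipschitz Objective]\label{as:class}
The function $f:\R^p\to\R$ has an $L$-Lipschitz gradient, $\|\nabla f\|\le G$ everywhere, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

Let $\M$ be the smallest query budget with which some randomized algorithm returns $\hat x$ satisfying $\E\|\nabla f(\hat x)\|\le\epsilon$, in every dimension and for every instance obeying Assumptions~\ref{as:oracle} and~\ref{as:class}. The algorithm knows all parameters and may query arbitrary points.

\begin{theorem}[Lower Bound under Bounded Gradients]\label{thm:lower}
There are numerical constants $c,C>0$ such that, for all $B_v,b_v\ge0$, $\kappa\ge C$ and $T\ge C$,
\[
\M\ \ge\ c\,\nu T\exp\bigl(-C\sqrt{\log T}/\kappa\bigr).
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Informally, a classical chain rewards each coordinate separately, so $n$ partly completed links give a gradient of size $\sqrt n$. We instead reward the \emph{increments of the tail norm}, roughly $d_i=\|z_{>i-1}\|-\|z_{>i}\|$. Raising one increment by a unit, with the others fixed, takes a move of length up to about $\sqrt{\log T}$. To keep the gradient large, a fresh link must therefore pay at rate $\sqrt{\log T}$. This rate must eventually fall to zero, and the Lipschitz constraint lets it fall by only about $\kappa$ each time $d_i$ doubles. We are led to an entropy with marginal reward $\kappa\log(A/d_i)$, where $\log A\approx\sqrt{\log T}/\kappa$. Each link then consumes $A$ times the usual share of the gap.

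The entropy is not yet $\mathcal O(\kappa)$-Lipschitz, so we cap its slope by an infimal convolution. In general this can create ridges on which nearly orthogonal gradients average to a small vector. The main step of the proof is an approximate convexity inequality that excludes this.

\section{Let's HOP!}\label{sec:hop}
Our method, Hierarchical Optimistic Pattern moves (HOP), turns one descent procedure into a cheaper one that works at a larger scale.

\begin{definition}[Descent Routine]
An $(h,\Lambda)$-routine for a function $F$ takes a point $x$ and returns $x'$ such that $F(x')\le F(x)-h$ and $\|x'-x\|\le\Lambda h$.
\end{definition}

Algorithm~\ref{alg:hop} completes the first half of its task recursively. It then tests whether repeating the same displacement would do most of the second half. It accepts the jump only if the distance traveled per unit of decrease is at most $\Lambda\sqrt{1+\beta}$.

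\begin{algorithm}[ht]
\caption{$\mathrm{HOP}(s,x)$}\label{alg:hop}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} an $(h,\Lambda)$-routine $\mathcal R$, a tolerance $\beta\in(0,1]$, and $s_0=\lceil\log_2(32/\beta)\rceil$.
\STATE If $s=s_0$, apply $\mathcal R$ successively $2^s$ times from $x$ and return the result.
\STATE Set $x'=\mathrm{HOP}(s-1,x)$, $v=x'-x$, $\ell=2^{s-1}$, and $m=\bigl\lceil\max\bigl\{\frac\ell2,\frac{\|v\|}{\Lambda h\sqrt{1+\beta}}\bigr\}\bigr\rceil$.
\STATE \textbf{Test:} estimate $F(x')-F(x'+v)$ with error at most $\beta\ell h/64$.
\IF{the estimate is at least $mh+\beta\ell h/64$}
\STATE \textbf{Accept:} apply $\mathcal R$ successively $\ell-m$ times from $x'+v$ and return the result.
\ELSE
\STATE \textbf{Reject:} return $\mathrm{HOP}(s-1,x')$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Amplification]\label{lem:amp}
Let $F$ be $G$-Lipschitz, $\Gamma\ge\max\{1,G\Lambda\}$, and $J=s_0+\lceil1156\,\Gamma^2/\beta\rceil$. Then $\mathrm{HOP}(J,\cdot)$ is a $(2^Jh,\Lambda\sqrt{1+\beta})$-routine. It makes at most $\frac78\,2^J$ calls to $\mathcal R$ and at most $2^J/32$ tests.
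\end{lemma}

See Appendix~\ref{app:amp} for the proof. A rejection certifies a bend in the path. Bends shorten the net displacement, and a shorter displacement is easier to accept, so the next rejection requires a sharper bend. This feedback is why $J$ scales as $1/\beta$ and not as $1/\beta^2$. Nesting the construction $Q$ times with $\beta=1/Q$ keeps $\Lambda$ bounded, uses $\mathcal O(\kappa^2Q^2)$ dyadic scales, and saves a factor $e^{cQ}$.

\section{Lipschitz Upper Bounds with BG-0 Oracle}\label{sec:upper}
We now apply HOP to three function classes. All tests are implemented with stochastic gradients, so no function values are needed. The proofs are in Appendix~\ref{app:upper}.

\subsection{Optimal Complexity under Smoothness}
\begin{theorem}[Convergence of HOP under Smoothness]\label{thm:upper}
There are numerical constants $c,C>0$ such that, for all $B_v,b_v\ge0$, $\kappa\ge1$ and $T\ge2$,
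\[
\M\ \le\ C\,\nu T\exp\bigl(-c\sqrt{\log T}/\kappa\bigr).
\]
\end{theorem}

Along any sequence of parameters covered by Theorem~\ref{thm:lower}, it follows that $\M=\Theta(\nu T)$ exactly when $\kappa=\Omega(\sqrt{\log T})$. Moreover, $\M=\nu T^{1-o(1)}$ uniformly in $\kappa\ge C$. Taking $B_v=0$, and then also $b_v=0$, gives the same conclusions for the classical rates of SGD and gradient descent.

\subsection{Optimal Complexity under Weak Convexity}
Let $f$ be $G$-Lipschitz with gap at most $\Delta$, and let $f+\frac\rho2\|\cdot\|^2$ be convex. Its Moreau envelope is $\varphi(x)=\min_y\{f(y)+\rho\|y-x\|^2\}$. Define $\M_{\rm wc}$ in the same way as $\M$, for this class and the criterion $\E\|\nabla\varphi(\hat x)\|\le\epsilon$.

\begin{theorem}[Complexity under Weak Convexity]\label{thm:weak}
Let $T=\rho\Delta/\epsilon^2$. There are numerical constants $c,C>0$ such that, whenever $C\le\kappa\le T$,
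\begin{equation}\label{eq:twosided}
c\,\nu T\,e^{-C\sqrt{\log T}/\kappa}\ \le\ \M_{\rm wc}\ \le\ C(\nu+\kappa^2)\,T\,e^{-c\sqrt{\log T}/\kappa}.
\end{equation}
\end{theorem}

This is the function class of \cite[Theorem~10]{fazla}. The two prefactors agree when $G\lesssim b_v+B_v\Delta/\epsilon$, which holds for all small $\epsilon$ if $B_v>0$.

\subsection{Optimal Complexity under Lipschitz Continuity Alone}
Let $f$ be differentiable and $G$-Lipschitz with gap at most $\Delta$, and put
\[
\|\nabla f(x)\|_\delta=\operatorname{dist}\bigl(0,\operatorname{conv}\{\nabla f(y):\|y-x\|\le\delta\}\bigr).
\]
Define $\M_\delta$ for this class and the criterion $\E\|\nabla f(\hat x)\|_\delta\le\epsilon$.

\begin{theorem}[Complexity of Goldstein Stationarity]\label{thm:gold}
Let $T=\Delta/(\delta\epsilon)$. For $\kappa,T\ge C$, both bounds in \eqref{eq:twosided} hold for $\M_\delta$.
\end{theorem}

In the usual stochastic model, $B_v=0$ and $b_v=G$, this gives, up to constant factors,
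\[
\M_\delta=\frac{\Delta G^2}{\delta\epsilon^3}\exp\Bigl(-\Theta\Bigl(\frac\epsilon G\sqrt{\log\frac{\Delta}{\delta\epsilon}}\Bigr)\Bigr).
\]
The rate of \cite{cmo} is thus optimal until $\delta\epsilon/\Delta$ is exponentially small in $G^2/\epsilon^2$, and it ceases to be optimal beyond that point.

\section{Conclusion}
We determined how far a bound on the gradient can improve the BG-0 rate for smooth non-convex minimization. The gain is $\exp(\Theta(\sqrt{\log T}/\kappa))$, regardless of the noise parameters. Our numerical constants are large, and HOP is meant to establish this limit rather than to serve as a practical method. We have not identified the constant in the exponent. For the two non-smooth classes, our bounds also leave a factor $\kappa^2/\nu$ undetermined when $\nu\ll\kappa^2$.

\appendix
\section{Proofs of Lower Bounds in Section~\ref{sec:lower}}\label{app:lower}
We use Danskin's theorem and the following standard fact; see \cite{dd} and \cite[Lemma~2]{fazla}.

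\begin{lemma}[Moreau Envelope]\label{lem:moreau}
Let $\psi:\R^n\to\R$ be $\rho$-weakly convex. The problem $\min_y\{\psi(y)+\rho\|y-x\|^2\}$ has a unique minimizer $\hat y$. Its value is a $2\rho$-smooth function of $x$, with gradient $2\rho(x-\hat y)\in\partial\psi(\hat y)$.
\end{lemma}

Throughout this appendix, fix $k\ge1$ and $D\ge e^3$, and put
\[
Q=1+\frac{\sqrt{\log D}}{k},\qquad N=\lfloor De^{-Q}\rfloor\ge1,\qquad\lambda=256 .
\]
Up to constants, $k$ and $D$ will be $\kappa$ and $T$. The chain will have $N$ links.

\subsection{The Entropy of Tail Norms}
For $z\in\R^N$ define
\[
r_j=\sqrt{k^2+\|z_{>j}\|^2}\quad(0\le j\le N),\qquad
d_i=k(r_{i-1}-r_i)=\frac{kz_i^2}{r_{i-1}+r_i}\quad(1\le i\le N),
\]
and
\begin{equation}\label{eq:P}
P(z)=\min_{0\le V_1\le\dots\le V_N\le Q}\ \sum_{i=1}^N\bigl(V_id_i+5e^{Q-V_i}\bigr).
\end{equation}
The function $P$ is even in each coordinate, and taking $V=0$ shows $0\le P\le5D$. The minimizer $V$ is unique by strict convexity, so $P$ is continuously differentiable.

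Put $V_0=0$, $V_{N+1}=Q$, and $\mu_j=V_{j+1}-V_j\ge0$, so that $\sum_{j=0}^N\mu_j=Q$. Summation by parts and Danskin's theorem give
\begin{equation}\label{eq:grad}
\sum_iV_id_i=k\sum_j\mu_j(r_j-k),\qquad \nabla P(z)=k\sum_j\frac{\mu_j}{r_j}\,z_{>j}.
\end{equation}
Thus $\partial_iP(z)=w_iz_i$, where $w_i=k\sum_{j<i}\mu_j/r_j$ is nonnegative and nondecreasing in $i$. In particular, $P$ is nondecreasing in each $|z_i|$.

\begin{lemma}[Large Gradient]\label{lem:slope}
\emph{(a)} If $|z_i|>6kD$, then $\partial_iP(z)=0$.

\emph{(b)} Suppose that $|z_1|\ge\frac14$, that $|z_N|\le3$, and that $|z_{j+1}|\ge\frac14$ whenever $|z_j|>3$. Then $\|\nabla P(z)\|\ge\frac18$.
\end{lemma}

\begin{proof}
Let $\mu_j>0$ with $j<N$. Lowering $V_{j+1},\dots,V_N$ together is feasible, so optimality gives
\[
k(r_j-k)=\sum_{i>j}d_i\le\sum_{i>j}5e^{Q-V_i}\le5D .
\]
Hence $\|z_{>j}\|\le6kD$. With \eqref{eq:grad}, this proves (a).

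If $\mu_j>0$ with $j\ge1$, then raising $V_j$ is feasible. Hence $z_j^2/2\ge d_j\ge5$, and $|z_j|>3$. Under the hypotheses of (b), it follows that $\mu_N=0$, and that $\frac14\le\|z_{>j}\|\le6kD$ whenever $\mu_j>0$.

Group these indices by the integer $s\ge-2$ for which $2^s\le\|z_{>j}\|<2^{s+1}$. There are at most $3+\log_2(6kD)\le6+k+\frac32\log D$ groups. Let $m_s$ be the sum of the $\mu_j$ in group $s$. Looking only at coordinates beyond the largest index of the group, we see that its contribution to $\nabla P(z)$ has norm at least
\[
\frac{m_sk2^s}{\sqrt{k^2+4^{s+1}}}=\frac{m_s}{\sqrt{4^{-s}+4/k^2}} .
\]
Contributions of different groups have nonnegative inner products. By Cauchy--Schwarz,
\[
Q^2=\Bigl(\sum_sm_s\Bigr)^2\le\|\nabla P(z)\|^2\sum_s\Bigl(4^{-s}+\frac4{k^2}\Bigr)\le\|\nabla P(z)\|^2\bigl(50+6(Q-1)^2\bigr).
\]
The last factor is at most $50Q^2$, which proves (b).
\end{proof}

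The error term in the next lemma does not depend on $Q$. This is the reason for the exponential in \eqref{eq:P}.

\begin{lemma}[Approximate Convexity]\label{lem:convex}
If $0\le z'\le2z$ and $t=\|z'-z\|$, then
\[
P(z')\ge P(z)+\langle\nabla P(z),z'-z\rangle-\min\{8t^2,32kt\}.
\]
\end{lemma}

\begin{proof}
First consider any two points $z,z'$ with the same support. Let $d,d'$ be their increments and $V,V'$ their minimizers in \eqref{eq:P}. Put
\[
a_i=V_i'-V_i,\qquad W_i=1-e^{-a_i},\qquad m_i=5e^{Q-V_i},
\]
with $a_0=a_{N+1}=0$. If $V_i=V_{i+1}$ for some $0\le i\le N$, then $a_i\le a_{i+1}$, and so $W_i\le W_{i+1}$. Hence $W$ is a feasible direction at $V$, and optimality gives $\sum_i(d_i-m_i)W_i\ge0$. Therefore
\begin{align*}
P(z')-P(z)&=\sum_iV_i(d_i'-d_i)+\sum_i(a_id_i'-m_iW_i)\\
&\ge\sum_iV_i(d_i'-d_i)+\sum_i\bigl(a_id_i'-d_i(1-e^{-a_i})\bigr).
\end{align*}
For fixed $V$, the function $\sum_iV_id_i$ is convex in $z$ by \eqref{eq:grad}. So the first sum is at least $\langle\nabla P(z),z'-z\rangle$. In the second sum, terms outside the common support vanish, and we omit these indices from now on. Minimizing over $a_i$ bounds each remaining term below by $-d_i'\log(d_i'/d_i)+d_i'-d_i$. Adding the same inequality with $z$ and $z'$ exchanged gives
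\begin{equation}\label{eq:mono}
\langle\nabla P(z')-\nabla P(z),z'-z\rangle\ge-\sum_i(d_i'-d_i)\log\frac{d_i'}{d_i}.
\end{equation}

Now take $z,z'$ as in the statement. Let $v=z'-z$, $z(\theta)=z+\theta v$, and $\psi(\theta)=P(z(\theta))$. For $\theta\in[0,1)$ the support of $z(\theta)$ is constant, and $z_i(\theta)\ge(1-\theta)|v_i|$. Applying \eqref{eq:mono} to nearby values of $\theta$ shows that the continuous function $\psi'$ has lower right derivative at least $-I(\theta)$. Here $I=\sum_i\dot d_i^2/d_i$, and dots denote derivatives in $\theta$. Integrating twice,
\begin{equation}\label{eq:taylor}
\psi(1)\ge\psi(0)+\psi'(0)-\int_0^1(1-\theta)I(\theta)\,d\theta .
\end{equation}

Evaluate all quantities at $z(\theta)$, and put $s_i=r_{i-1}+r_i$ and $t_i=\|v_{>i-1}\|$. Since $\dot d_i/d_i=2v_i/z_i-\dot s_i/s_i$,
\[
I\le8k\sum_i\frac{v_i^2}{s_i}+2\sum_id_i\Bigl(\frac{\dot s_i}{s_i}\Bigr)^2 .
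\]
We have
\[
s_i\ge r_{i-1}\ge\max\{k,(1-\theta)t_i\},\qquad |\dot s_i|\le2t_i,\qquad \sum_{i:v_i\ne0}\frac{v_i^2}{t_i}\le2t .
\]
The first term in the bound on $I$ is therefore at most $8\min\{t^2,2kt/(1-\theta)\}$. The second is at most
\[
8k\sum_i(r_{i-1}-r_i)\min\Bigl\{\frac t{r_{i-1}},\frac1{1-\theta}\Bigr\}^2
\le8k\int_k^\infty\min\Bigl\{\frac tr,\frac1{1-\theta}\Bigr\}^2dr
\le8\min\Bigl\{t^2,\frac{2kt}{1-\theta}\Bigr\}.
\]
Substituting these bounds into \eqref{eq:taylor} proves the lemma.
\end{proof}

\subsection{Capping the Gradient}
Let $H(v)=\frac\lambda2\|v\|^2$ for $\|v\|\le k$, and $H(v)=\lambda k(\|v\|-\frac k2)$ otherwise. This function is convex, $\lambda$-smooth and $\lambda k$-Lipschitz. Define
\[
\bar P(y)=\min_z\{P(z)+H(y-z)\},
\]
and let $Z(y)$ be the nonempty compact set of minimizers. Every $z\in Z(y)$ satisfies $\nabla P(z)=\nabla H(y-z)$.

\begin{lemma}[No Cancellation on Ridges]\label{lem:ties}
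Let $\bar g\in\operatorname{conv}\{\nabla P(z):z\in Z(y)\}$. Then $\|\nabla P(z)\|\le12\|\bar g\|$ for every $z\in Z(y)$.
\end{lemma}

\begin{proof}
By symmetry, assume $y\ge0$. Choose $z^*\in Z(y)$ maximizing $t=\|y-z^*\|$. All the gradients in question have norm at most $\lambda\min\{t,k\}$, so we may assume $t>0$.

For $z\in Z(y)$ we have $\nabla H(y-z)=\alpha(y-z)$ for some $\alpha>0$. Hence
\begin{equation}\label{eq:shrink}
z_i=\frac{\alpha}{\alpha+w_i}\,y_i\in[0,y_i].
\end{equation}
The set $A(z)=\{i:w_i>\alpha\}$ is a suffix of $\{1,\dots,N\}$. On it we have $y_i\le2(y_i-z_i)$, and off it we have $y_i\le2z_i$. Let $Y$ equal $y$ on the longest of the suffixes $A(z)$, $z\in Z(y)$, and zero elsewhere. Then $\|Y\|\le2t$.

Fix $z\in Z(y)$, and put $g=\nabla P(z)\ge0$ and $z'=\min\{z^*,2z\}$. Then $0\le z^*-z'\le Y$ and $\|z'-z\|\le\|z^*-z\|\le2t$. Monotonicity of $P$ and Lemma~\ref{lem:convex} yield
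\[
P(z^*)\ge P(z')\ge P(z)+\langle g,z^*-z-Y\rangle-64t\min\{t,k\}.
\]
Both $z$ and $z^*$ are minimizers, so $P(z^*)-P(z)=H(y-z)-H(y-z^*)$. Convexity of $H$ gives $\langle g,y-z\rangle\ge H(y-z)$. Combining these facts,
\[
\langle g,\,y-z^*+Y\rangle\ge H(y-z^*)-64t\min\{t,k\}\ge\frac\lambda4\,t\min\{t,k\}.
\]
The vector $y-z^*+Y$ does not depend on $z$ and has norm at most $3t$. Averaging gives $\|\bar g\|\ge\frac\lambda{12}\min\{t,k\}$.
\end{proof}

\begin{lemma}[Smooth Lipschitz Potential]\label{lem:Phi}
The function $\Phi(x)=\min_y\{-\bar P(y)+\lambda\|y-x\|^2\}$ takes values in $[-5D,0]$, is $2\lambda$-smooth, and is $\lambda k$-Lipschitz. For $x\ge0$:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $-2\lambda x_i\le\partial_i\Phi(x)\le0$, and $\partial_i\Phi(x)=0$ if $x_i>9kD$.
\item If $x_1\ge\frac12$, $x_N\le2$, and $x_{j+1}\ge\frac12$ whenever $x_j>2$, then $\|\nabla\Phi(x)\|\ge\frac1{100}$.
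\end{enumerate}
\end{lemma}

\begin{proof}
The range follows from $0\le\bar P\le5D$. The function $-\bar P$ is a maximum of $\lambda$-smooth functions, so it is $\lambda$-weakly convex. Let $\hat y$ be the minimizer defining $\Phi(x)$. By Lemma~\ref{lem:moreau} and Danskin's theorem, $\Phi$ is $2\lambda$-smooth and
\[
\nabla\Phi(x)=2\lambda(x-\hat y)\in-\operatorname{conv}\{\nabla P(z):z\in Z(\hat y)\}.
\]
In particular, $\|\nabla\Phi(x)\|\le\lambda k$ and $\|x-\hat y\|\le k/2$.

If $x\ge0$, symmetry and uniqueness give $\hat y\ge0$. Then \eqref{eq:shrink} gives $\nabla\Phi(x)\le0$. Since $\Phi$ is even in each coordinate, smoothness gives $|\partial_i\Phi(x)|\le2\lambda x_i$. For $z\in Z(\hat y)$ we have $H(\hat y-z)\le5D$, so $\|\hat y-z\|\le2kD$. Lemma~\ref{lem:slope}(a) now completes (a).

Suppose (b) fails, and take $z\in Z(\hat y)$. By Lemma~\ref{lem:ties}, $\|\nabla P(z)\|\le0.12$. It follows that $\|\hat y-z\|\le0.12/\lambda$, and hence $\|x-z\|<\frac14$. So $z$ satisfies the hypotheses of Lemma~\ref{lem:slope}(b), a contradiction.
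\end{proof}

\subsection{The Zero-Chain}
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For $y\in\R^N$, with the convention $y_0=1$, let
\[
\zeta_i(y)=y_i+1-2\chi(y_{i-1})\chi(y_i),\qquad
\Psi(y)=\Phi(\zeta(y)_+),\qquad
\Xi(y)=H\bigl((-y-\tfrac14\mathbf 1)_+\bigr).
\]

\begin{lemma}[Lipschitz Zero-Chain]\label{lem:chain}
The functions $\Psi$ and $\Xi$ are $C$-smooth and $Ck$-Lipschitz. With $F=\Psi+\Xi$:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\|\nabla F(y)\|\ge\frac1{100}$ whenever $y_N\le1$.
\item $\langle\nabla F(y),y\rangle\ge-9kD\sqrt N\,\|\nabla F(y)\|$ for every $y$.
\item Let $j<N$. On the set where $|y_i|\le\frac14$ for all $i>j$, we have $\Xi(y)=\Xi(y_{\le j})$ and $\Psi(y)=\Psi(y_{\le j+1})$. On this set, the function $\Psi(y)-\Psi(y_{\le j})$ and its gradient are bounded by $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
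Since $\partial_i\Phi$ vanishes where $x_i=0$, the map $x\mapsto\Phi(x_+)$ has the $2\lambda$-Lipschitz gradient $\nabla\Phi(x_+)$. The same reasoning applies to $\Xi$.

The Jacobian of $\zeta$ is bidiagonal with bounded entries, so $\Psi$ is $Ck$-Lipschitz. For smoothness, the only further term in the chain rule is $\sum_i\partial_i\Phi(\zeta_+)\nabla^2\zeta_i$. If $\nabla^2\zeta_i\ne0$, then $y_i\le1$, so $\zeta_i\le2$ and $|\partial_i\Phi(\zeta_+)|\le4\lambda$. This matrix is thus tridiagonal with bounded entries, and $\Psi$ is $C$-smooth.

The Jacobian of $\zeta$ is entrywise nonnegative, with diagonal entries at least $1$. Hence
\[
\nabla\Psi(y)\le\nabla\Phi(\zeta(y)_+)\le0,\qquad \nabla\Xi(y)\le0 .
\]
If some $y_i\le-\frac12$, then $\|\nabla\Xi(y)\|\ge\lambda/4$ and (a) follows. Otherwise, put $x=\zeta(y)_+$. Then $x_1=y_1+1\ge\frac12$ and $x_N\le2$. If $x_j>2$, then $y_j>1$, so $x_{j+1}=y_{j+1}+1\ge\frac12$. Lemma~\ref{lem:Phi}(b) gives (a).

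If $y_i>9kD$, then $\chi'(y_i)=0$ and $\zeta_i>9kD$, so $\partial_iF(y)=0$. Together with $\nabla F\le0$, this proves (b).

On the set in (c), $\zeta_i<0$ for all $i\ge j+2$, and coordinates after $j$ do not contribute to $\Xi$. This gives the two identities. Also $|\partial_{j+1}\Psi|\le4\lambda$ there. The last assertion follows from this bound, smoothness, and $|y_{j+1}|\le\frac14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\textbf{The objective.} Let $R=72kD\sqrt N$, and let $U\in\R^{n\times N}$ have orthonormal columns. For $(u,x)\in\R\times\R^n$ define
\[
f_U(u,x)=-\int_0^u\chi\Bigl(\frac{s}{4D}\Bigr)ds
+\chi\Bigl(\frac{\|x\|}{4R}\Bigr)\Bigl[\phi(u)\Psi(U^\top x)+\Xi(U^\top x)\Bigr]+\omega(\|x\|),
\]
where
\[
\phi(u)=1-\chi(u/D),\qquad \omega(r)=C_1k\int_0^r\bigl(1-\chi(s/R)\bigr)ds .
\]
The initial point is the origin. We have $f_U(0)=0$ and $f_U\ge-9D$.

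The function $\Psi$ is $C$-smooth with values in $[-5D,0]$, so $\|\nabla\Psi\|\le C\sqrt D$. Also $|\phi'|\le C/D$ and $|\phi''|\le C/D^2$. The bracket is therefore $C$-smooth and $Ck$-Lipschitz, and its magnitude is at most $CkR$ when $\|x\|\le4R$. The first two derivatives of the cutoff are $\mathcal O(R^{-1})$ and $\mathcal O(R^{-2})$. Hence the middle term of $f_U$ is $C$-smooth and $C_0k$-Lipschitz for a numerical constant $C_0$. Set $C_1=C_0+1$. Then $f_U$ is $\ell_0$-smooth and $\ell_0k$-Lipschitz for a numerical constant $\ell_0\ge1$.

\medskip\noindent\textbf{Absence of stationary points.} Let $\pi(x)$ be the largest $i$ with $|\langle U_i,x\rangle|>\frac14$, or $0$ if there is none. We claim that
\begin{equation}\label{eq:large}
\|\nabla f_U(u,x)\|\ge\tfrac1{200}\qquad\text{if }\pi(x)<N\text{ or }\|x\|\ge R .
\end{equation}
If $u<D$, then $\partial_uf_U\le-1$, because $\phi'\ge0$ and $\Psi\le0$. If $\|x\|\ge R$, the radial derivative is at least $(C_1-C_0)k\ge1$. In the remaining case,
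\[
\nabla_xf_U=g+\omega'(\|x\|)\frac{x}{\|x\|},\qquad g=U\nabla F(U^\top x),
\]
and $\|g\|\ge\frac1{100}$ by Lemma~\ref{lem:chain}(a). The second summand vanishes unless $\|x\|\ge R/4$. In that case Lemma~\ref{lem:chain}(b) gives $\langle g,x/\|x\|\rangle\ge-\|g\|/2$. Since $\omega'\ge0$, the sum then has norm at least $\|g\|/2$. This proves \eqref{eq:large}.

\medskip\noindent\textbf{The oracle.} Let $f_U^j$ be obtained from $f_U$ by replacing all columns of $U$ after the $j$-th with zero. On the query $(u,x)$, set $j=\pi(x)$, draw $\xi\sim\operatorname{Bernoulli}(q)$, and return
\[
\nabla f_U^j(u,x)+\frac\xi q\bigl(\nabla f_U(u,x)-\nabla f_U^j(u,x)\bigr).
\]
This is unbiased. The set in Lemma~\ref{lem:chain}(c) is the closure of its interior, so the identities there also hold for gradients. They have three consequences.
\begin{itemize}
\item Given $j=\pi(x)$, the answer uses only the first $j+\xi$ columns of $U$.
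\item The difference $\nabla f_U-\nabla f_U^j$ vanishes if $u\le D/4$.
\item After enlarging $\ell_0$, this difference always has norm at most $\ell_0$.
\end{itemize}
The variance is therefore at most $\ell_0^2(q^{-1}-1)\mathbf 1\{u>D/4\}$. If $\|x\|\ge4R$, the answer does not involve $U$ at all.

\medskip\noindent\textbf{Randomized algorithms.} Draw $U$ uniformly at random. Consider an algorithm making $M\le N/(4q)$ queries, and regard its output as query $M+1$. Put $J_m=\min\{N,\xi_1+\dots+\xi_m\}$.

Define a simulated run in which query $m$ is answered after zeroing the columns of $U$ beyond $J_m$. Condition on the algorithm's seed and on all the $\xi_m$. The simulated query $x_m$ is then a function of the first $J_{m-1}$ columns. Given those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $n-N$. By Chebyshev's inequality, for $i>J_{m-1}$,
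\[
\mathbb P\bigl(\|x_m\|<4R,\ |\langle U_i,x_m\rangle|>\tfrac14\bigr)\le\frac{256R^2}{n-N}.
\]
Choose $n$ so large that the union of these at most $(M+1)N$ events has probability at most $\frac14$.

Outside this union, every simulated query satisfies $\|x_m\|\ge4R$ or $\pi(x_m)\le J_{m-1}$. By induction, the simulated and true runs coincide. Moreover, $\mathbb P(J_M=N)\le Mq/N\le\frac14$. So \eqref{eq:large} applies to the output with probability at least $\frac12$. For some fixed $U$, the expected gradient norm at the output is therefore at least $\frac1{400}$.

\medskip\noindent\textbf{Scaling.} Let $\alpha=800\epsilon$ and $\gamma=\alpha\ell_0/L$. Use the objective $f(w)=\alpha\gamma f_U(w/\gamma)$ and the correspondingly scaled oracle, with
\[
k=\frac{G}{\alpha\ell_0},\qquad D=\frac{\Delta}{9\alpha\gamma},\qquad
\frac1q=1+\frac{b_v^2+B_v^2\bigl(\Delta/(36\alpha)\bigr)^2}{\alpha^2\ell_0^2}.
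\]
The conditions $k\ge1$ and $D\ge e^3$ hold when $\kappa,T\ge C$, and $f$ satisfies Assumption~\ref{as:class}. Noise occurs only at distance at least $\gamma D/4=\Delta/(36\alpha)$ from the origin, so Assumption~\ref{as:oracle} holds too.

With at most $N/(4q)$ queries, the expected gradient norm is at least $\alpha/400=2\epsilon$. Hence $\M\ge N/(4q)$. Finally, $q^{-1}\ge c\nu$ and
\[
N\ge\tfrac12De^{-Q}\ge cT\exp\bigl(-C\sqrt{\log T}/\kappa\bigr).\qedhere
\]
\end{proof}

\section{Proofs of Results in Sections~\ref{sec:hop} and~\ref{sec:upper}}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}
\begin{proof}
Rescale values and distances so that $h=\Lambda=1$ and $F$ is $\Gamma$-Lipschitz.

We first show by induction that a call of height $s$ decreases $F$ by at least $2^s$ and moves by at most $2^s\sqrt{1+\beta}$. This is clear at height $s_0$ and after a rejection. After an acceptance, the induction hypothesis gives $m\le\ell$. The jump decreases $F$ by at least $m$ and has length at most $m\sqrt{1+\beta}$. The remaining $\ell-m$ calls complete the claim. The number of tests is less than $2^{J-s_0}\le2^J/32$.

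Give each node of height $s$ in the recursion tree the weight $2^{s-J}$. Call a node \emph{live} if all its proper ancestors reject. An accepting node of height $s$ uses at most $\frac34\,2^s$ calls to $\mathcal R$. It therefore suffices to prove that live accepting nodes have total weight at least $\frac12$. Suppose they do not. Then live nodes of height $s_0$ have total weight at least $\frac12$.

Define the velocity $b$ of a node as its displacement divided by $2^s$, and its slack as
\[
e=1+\beta-\|b\|^2\in[0,2].
\]
At height $s_0$ we have $e\ge\beta$. Consider a rejecting node whose children have velocities $b_1,b_2$ and slacks $e_1,e_2$. With $\bar e=(e_1+e_2)/2$, the parallelogram identity gives
\begin{equation}\label{eq:par}
e=\bar e+\tfrac14\|b_1-b_2\|^2 .
\end{equation}
From the midpoint $x'$, the move $\ell b_2$ decreases $F$ by at least $\ell$. The rejected move $\ell b_1$ decreases it by less than $m+\beta\ell/32$. Hence
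\[
\Gamma\|b_1-b_2\|\ge1-\frac m\ell-\frac\beta{32}
\ge\min\Bigl\{\frac12,\,1-\frac{\|b_1\|}{\sqrt{1+\beta}}\Bigr\}-\frac\beta{16}
\ge\frac{e_1}4-\frac\beta{16}.
\]
Since $\bar e\le e_1+\sqrt2\,\|b_1-b_2\|$, we obtain
\begin{equation}\label{eq:bend}
6\Gamma\|b_1-b_2\|\ge\bar e-\beta/4 .
\end{equation}

Let $S_s\le2$ be the weighted sum of the slacks of the live nodes of height $s$. Then $S_{s_0}\ge\beta/2$. The live nodes of height $s-1$ are exactly the children of the live rejecting nodes of height $s$. So \eqref{eq:par} shows that $S_s$ is nondecreasing. By \eqref{eq:bend}, the weighted sum of $\|b_1-b_2\|$ over those rejecting nodes is at least
\[
\frac{S_{s-1}-\beta/4}{6\Gamma}\ge\frac{S_{s-1}}{12\Gamma}.
\]
Cauchy--Schwarz and \eqref{eq:par} now give
\[
S_s\ge S_{s-1}+\frac{S_{s-1}^2}{576\Gamma^2},\qquad\text{and hence}\qquad
\frac1{S_s}\le\frac1{S_{s-1}}-\frac1{578\Gamma^2}.
\]
Summing over $s_0<s\le J$ yields $1/S_J\le0$, a contradiction.
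\end{proof}

\subsection{A Common Stochastic Implementation}
We work in units where $\epsilon=1$.

\begin{lemma}\label{lem:impl}
Let $\kappa\ge1$ and $T\ge2$. Let $F$ be differentiable and $\kappa$-Lipschitz, with $F(x_0)-\inf F\le T$, and let $\mathcal S:\R^p\to[0,\kappa]$ be a stationarity measure. Suppose that two randomized operations are available at every $x$ with $\|x-x_0\|\le20T$.
\begin{itemize}
\item[\emph{(E)}] For $a\in(0,1]$, using $\mathcal O(\bar\nu/a^2)$ queries, produce $g$ with $\E\|g-\nabla F(x)\|^2\le a^2$.
\item[\emph{(S)}] Using $\mathcal O(\bar\nu)$ queries, produce a number $A$ and a point $x^+$ such that
\[
\|x^+-x\|\le\tfrac18,\qquad F(x^+)\le F(x)-\tfrac18(A-e),\qquad\mathcal S(x)\le A+e,
\]
for some unobserved random variable $e\ge0$ with $\E[e^2]\le\frac1{64}$.
\end{itemize}
Then $\mathcal O(\bar\nu Te^{-c\sqrt{\log T}/\kappa})$ queries suffice to find $\hat x$ with $\E[\mathcal S(\hat x)]\le1$.
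\end{lemma}

\begin{proof}
Let $Q=\lfloor c_0\sqrt{\log T}/\kappa\rfloor$, where $c_0$ is a small numerical constant.

\medskip\noindent\textbf{Case 1: $Q=0$.} Take $\lceil16T\rceil$ steps of type (S), and output the starting point of a uniformly random step. Telescoping bounds the average of $\E[A]$ by $\frac12+\frac18$. Hence $\E[\mathcal S(\hat x)]\le\frac34$. The cost $\mathcal O(\bar\nu T)$ has the required form, because $\sqrt{\log T}/\kappa<1/c_0$.

\medskip\noindent\textbf{Case 2: $Q\ge1$.} Here $\kappa Q\le c_0\sqrt{\log T}$. By choosing $c_0$ small, we may assume that $T$ exceeds any prescribed constant.

A \emph{block} consists of $n=\lceil T^{3/4}\rceil$ consecutive steps of type (S). If the average of $A$ over a block is at most $\frac12$, the whole algorithm stops and outputs the starting point of a uniformly random step of that block. Call a block \emph{accurate} if its average of $e$ is at most $\frac14$. Chebyshev's inequality for martingales shows that this fails with conditional probability at most $1/n$.

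An accurate block that stops has average $\mathcal S$ at most $\frac34$. An accurate block that does not stop decreases $F$ by at least $n/32$ and moves by at most $n/8$. It thus acts as an $(n/32,4)$-routine.

Apply Lemma~\ref{lem:amp} to this routine $Q$ times in succession, with $\beta=1/Q$ and $\Gamma=7\kappa$. This is valid because $4(1+1/Q)^{Q/2}<7$. We have $J+1\le C\kappa^2Q$, so a small enough $c_0$ ensures
\begin{equation}\label{eq:height}
2^{(J+1)Q}\le T^{1/10}.
\end{equation}
The final routine has $h=2^{JQ}n/32\le T$. Call it repeatedly, at most $\lfloor T/h\rfloor+1$ times. The displacement bounds hold even when estimates are wrong, so all iterates and test segments lie within $20T$ of $x_0$.

To implement a test, draw $\lceil\sqrt n\rceil$ independent uniform points on the segment $[x',x'+v]$. Apply (E) at each with $a^2=n^{-1/2}$, and average the values $-\langle g,v\rangle$. This costs $\mathcal O(\bar\nu n)$ queries and has mean-square error at most $4\kappa^2\|v\|^2/\sqrt n$. Algorithm~\ref{alg:hop} tolerates an error of at least $\|v\|/(640Q)$. A test is therefore inaccurate with conditional probability $\mathcal O(\kappa^2Q^2/\sqrt n)$.

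Count each block and each test as one unit, and suppose all units are accurate. By Lemma~\ref{lem:amp} and induction on the level, a completed call of the final routine uses at most $(\frac{15}{16}2^J)^Q$ units. At most $T/h$ calls can be completed, so some call is interrupted by a stopping block. That call uses at most $2^{(J+1)Q}$ units. By \eqref{eq:height}, the total is at most
\[
K=\frac{32T}n\Bigl(\frac{15}{16}\Bigr)^Q+T^{1/10}\le33\,T^{1/4}.
\]
Impose this as a hard cap. If the algorithm has not stopped within its limits, it outputs $x_0$.

The probability that some unit is inaccurate is $\mathcal O(T^{-1/8}\log T)$, which is at most $1/(4\kappa)$. Hence $\E[\mathcal S(\hat x)]\le\frac34+\frac14=1$. Since \eqref{eq:height} implies $2^Q\le T^{1/10}$, the number of queries is
\[
\mathcal O(\bar\nu nK)=\mathcal O\bigl(\bar\nu T(15/16)^Q\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
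\begin{proof}
Rescale so that $\epsilon=L=1$, and take $F=f$, $\mathcal S=\|\nabla F\|$ and $\bar\nu=\nu$. The radius $20T$ corresponds to the original distance $20\Delta/\epsilon$, so the variance is $\mathcal O(\nu)$ on this ball. A mini-batch therefore implements (E).

For (S), obtain $g$ from (E) with $a=\frac1{16}$. Put $A=\|g\|$ and $x^+=x-g/(8\|g\|)$, with $x^+=x$ if $g=0$. Smoothness gives the required inequalities with $e=\|g-\nabla F(x)\|+\frac1{16}$. Lemma~\ref{lem:impl} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}
\begin{proof}
A $\rho$-smooth function is $\rho$-weakly convex, and Lemma~\ref{lem:moreau} shows that it satisfies $\|\nabla f\|\le\frac32\|\nabla\varphi\|$. The lower bound follows from Theorem~\ref{thm:lower} with $L=\rho$ and accuracy $\frac32\epsilon$.

For the upper bound, take $F=\varphi$. This function is $2\rho$-smooth and $G$-Lipschitz, and its gap is at most $\Delta$. As in the preceding proof, it suffices to implement (E), now with $\bar\nu=\nu+\kappa^2$.

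The proximal point $\hat y$ minimizes a $\rho$-strongly convex function and lies in the ball of radius $G/(2\rho)$ around $x$. This radius is at most $\Delta/\epsilon$, because $\kappa\le T$. On that ball, the stochastic subgradients of the proximal objective have second moment at most $M^2=\mathcal O(\bar\nu\epsilon^2)$. Projected SGD with step sizes $1/(\rho s)$ satisfies $\E\|y_s-\hat y\|^2\le4M^2/(\rho^2s)$ \cite[Lemma~1]{rss}. Thus $2\rho(x-y_s)$ estimates $\nabla\varphi(x)$ with mean-square error at most $16M^2/s$, which gives (E).
\end{proof}

\begin{remark}
The upper bounds in \cite{fazla} use the criterion $\E\|\nabla F(\hat x)\|^2\le\epsilon^2$. Whenever our method gives a saving, that is, in Case~2 of Lemma~\ref{lem:impl}, Theorems~\ref{thm:upper} and~\ref{thm:weak} also hold for this criterion. Indeed, at least one seventh of the points of an accurate stopping block have $\|\nabla F\|\le\frac78$. Sample $\lceil n^{1/4}\rceil$ points of the block, apply (E) with $a^2=n^{-1/2}$, and output the point with the smallest estimated norm. This costs one more unit and gives $\|\nabla F(\hat x)\|\le\frac{15}{16}$, except with probability $\mathcal O(T^{-1/8}\log T)=o(\kappa^{-2})$.
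\end{remark}

\subsection{Proof of Theorem~\ref{thm:gold}}
\begin{proof}
If $f$ is $(\epsilon/\delta)$-smooth, then $\|\nabla f(x)\|\le\|\nabla f(x)\|_\delta+\epsilon$. Theorem~\ref{thm:lower} with accuracy $2\epsilon$ gives the lower bound.

For the upper bound, rescale so that $\epsilon=\delta=1$. Take $F=f$, $\mathcal S=\|\nabla f\|_\delta$ and $\bar\nu=\nu+\kappa^2$. A mini-batch implements (E). For (S), we use one round of the online-to-non-convex method of \cite{cmo}.

Let $M^2=\mathcal O(\bar\nu)$ bound the second moment of the oracle within distance $20T+1$ of $x_0$. Put $m=\lceil1600M^2\rceil$ and $r=1/(8m)$. Starting from $y_1=x$, for $t=1,\dots,m$, choose $v_t$ with $\|v_t\|\le r$ and set $y_{t+1}=y_t+v_t$. Then query a uniform point $w_t$ of the segment $[y_t,y_{t+1}]$ to obtain $g_t$. The vectors $v_t$ are chosen by online gradient descent with adaptive step sizes. Its standard regret bound on a ball of radius $r$ \cite[Section~4.2]{orabona} is
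\[
\sum_t\langle g_t,v_t\rangle\le-r\Bigl\|\sum_tg_t\Bigr\|+3r\Bigl(\sum_t\|g_t\|^2\Bigr)^{1/2}.
\]

Let $x^+=y_{m+1}$ and $A=\|\sum_tg_t\|/m$. The conditional mean of $\langle g_t,v_t\rangle$ is $f(y_{t+1})-f(y_t)$. Hence $X=f(x^+)-f(x)-\sum_t\langle g_t,v_t\rangle$ is a sum of martingale differences, and $\E[X^2]\le mr^2M^2$. All the points $w_t$ lie within $\frac18$ of $x$. The inequalities in (S) therefore hold with
\[
e=\frac3m\Bigl(\sum_t\|g_t\|^2\Bigr)^{1/2}+8|X|+\frac1m\Bigl\|\sum_t\bigl(g_t-\nabla f(w_t)\bigr)\Bigr\| .
\]
Finally, $(\E[e^2])^{1/2}\le5M/\sqrt m\le\frac18$, so Lemma~\ref{lem:impl} applies.
\end{proof}

\end{document}
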